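# Generative Classifiers as Electrical Networks: A Cubic Law for Noisy Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

A cheap way to handle noisy labels is to fit linear discriminant analysis (LDA) on fixed deep features, possibly after trimming each label by the minimum covariance determinant (MCD) estimator. We ask which label this classifier picks when the mislabelled samples come from the other classes, and how many classes it can lose. We show that it compares labels by a random walk on their confusion graph. With equally frequent labels and sufficiently rich features, its error is at most twice the Bayes error, and the factor two is optimal. For $C$ balanced, perfectly clustered classes, each mislabelled at rate at most $\delta$, the worst-case number of lost classes is $(1+O(\delta))\,h\delta^3C/2$ up to rounding, where $h$ is the fraction kept by MCD. The noise rate below which no class can be lost is therefore asymptotic to $(2/(hC))^{1/3}$. Without trimming, the same law holds at every within-class variance when the class means form a regular simplex. Finally, a closed-form change of the biases raises the tolerated rate to the optimal value $1/2$.

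## 1. Introduction

Large training sets contain wrong labels, and re-training a network to cope with them is expensive. Lee et al. (2019) proposed to keep the network and replace only its last step. Their Robust Generative classifier (RoG) estimates a mean for each label and a tied covariance by MCD, and then predicts by Mahalanobis distance.

Their analysis treats mislabelled features as draws from one diffuse distribution, and assumes that the contamination of every label is below the trimmed fraction. However, a mislabelled dog is still a dog. It pulls the mean of its label towards another class, and it inflates the tied covariance along a direction that separates classes. Since the covariance is shared, confusion between two labels can change the decision between two others. Their experiments include machine-generated labels, which they summarize by a confusion graph. This suggests our question: *how does the confusion graph determine the decisions of the generative classifier, and how bad can they be?*

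Our main idea is to read the graph as an electrical network. The discriminant between two labels is then the voltage created by a battery across them, shifted by a term that favors the rarer label.

This gives the worst case over all noise matrices, with the sharp constant. Suppose the classes are balanced and perfectly clustered, and $h=1/2$. Up to about $\delta C$ labels can have a wrong majority, so a breakdown-point argument bounds the error only by about $\delta$. We prove that, for many classes and small $\delta$, the worst-case error is about $\delta^3/4$. The classifier is thus far more robust than its breakdown point certifies. Yet any fixed noise rate can destroy entire classes once $C$ is large.

We also show how to remove this failure. In addition, we prove that on such features RoG survives 60% uniform noise, a level that Lee et al. test but their theorem excludes.

## 2. Related work

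The theory of LDA under label noise mostly concerns two classes. Lachenbruch (1966) and Manwani and Sastry (2013) established robustness properties under homogeneous noise. Cannings, Fan and Samworth (2020) computed the limiting risk for two Gaussians, and showed that consistency typically requires equal priors. With two classes the confusion graph has one edge, so the interactions studied here do not occur.

For several classes, El Firdoussi and Seddik (2024) consider a ridge classifier, and Zhou, Lanfranchi and Yang (2026) give thresholds for the subspace of an observed class. MCD-based discriminant analysis (Hubert and Van Driessen, 2004) is supported by breakdown points (Lopuhaä and Rousseeuw, 1991) and by simulations. We know of no earlier sharp worst-case bound over multiclass noise matrices, with or without trimming.

Several of our ingredients are classical.

- LDA can be computed from least-squares regression on label indicators (Breiman and Ihaka, 1984; Hastie, Buja and Tibshirani, 1995). An inverse-frequency offset already appears in that literature, and our Theorem 1 is algebraically a form of this equivalence.
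- The second-moment matrix of the posterior appears in Otsu's (1975) nonlinear discriminant analysis.
- Electrical networks describe variances in block designs (Bailey and Cameron, 2011).
- Agreement with the Bayes rule whenever one label has a majority is a known property of some otherwise inconsistent multiclass hinge losses (Zhang, 2004; Tewari and Bartlett, 2007).

What we add is the random-walk reading of the LDA decision and the sharp bounds that follow from it.

## 3. Generative Classifiers as Electrical Networks

In this section we describe the decision rule and then determine its robustness. All statements concern population moments of fixed features. The proofs are in the supplementary material.

### 3.1. Generative Classifier and Confusion Network

Let $f\in\mathbb R^d$ be a feature vector with finite second moments, and let $\tilde y\in[C]$ be its observed label. Put

$$\beta_c=P(\tilde y=c)>0,\qquad m_c=E[f\mid \tilde y=c],\qquad \Sigma=E\,(f-m_{\tilde y})(f-m_{\tilde y})^\top .$$

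The *generative classifier* minimizes

$$D_c(x)=\lim_{\varepsilon\downarrow0}\,(x-m_c)^\top(\Sigma+\varepsilon I)^{-1}(x-m_c)\in[0,\infty].$$

This is LDA with a uniform prior, as in the experiments of Lee et al. The limit matters only when $\Sigma$ is singular.

Let $\eta(x)\in\mathbb R^C$ be the least-squares affine predictor of the one-hot label, and set

$$M=E\,\eta(f)\eta(f)^\top .$$

This matrix is symmetric, with row sums $\beta_c$. When its entries are nonnegative, we regard them as the conductances of the *confusion network*. The associated walk moves from $c$ to $c'$ with probability $M_{cc'}/\beta_c$.

For distinct labels $a,b$ in one component, let $G_c$ be the probability that the walk from $c$ reaches $b$ before $a$. Thus $G$ is the voltage with $G_a=0$ and $G_b=1$. Let $\kappa>0$ be the effective conductance between $a$ and $b$.

**Theorem 1.** *Suppose the entries of $M$ are nonnegative, and $a\ne b$ lie in one component. Let $x$ lie in the affine hull of the support of $f$, with $D_a(x)<\infty$. Then*

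$$D_a(x)-D_b(x)=\frac{2\,\eta(x)\cdot G-1}{\kappa}+\frac1{\beta_b}-\frac1{\beta_a}.\tag{1}$$

The first term has a direct meaning under the following assumption.

- **(A1)** *Rich features.* The posterior $P(\tilde y=c\mid f)$ is affine in $f$ for every $c$.

This holds whenever the posterior probabilities are among the features. It also holds whenever the possible values of $f$ are affinely independent. Under (A1), $\eta$ is the posterior, so $\eta(x)\cdot G$ is the probability that a walk started from $\eta(x)$ reaches $b$ before $a$.

**Theorem 2.** *Assume (A1), and let $\hat c(x)$ minimize $D_c(x)+1/\beta_c$. When the labels are equally frequent, this is the generative classifier itself. For every $x$ in the support of $f$:*

1. *For each $b\neq\hat c(x)$, the walk started from $\eta(x)$ reaches $\hat c(x)$ before $b$ with probability at least $1/2$.*
2. *If $\eta_a(x)>1/2$, then $\hat c(x)=a$.*

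*Consequently $P(\hat c(f)\ne\tilde y)\le 2R^*$, where $R^*=E[1-\max_c\eta_c(f)]$ is the Bayes error. No smaller constant holds for all $C$, even with equally frequent labels.*

In voting terms, the classifier elects the Condorcet winner of the order in which the walk visits the labels. The proof shows that this winner can have posterior probability zero. For clean, balanced labels and rich features, the theorem gives the exact worst-case price of using a generative classifier in place of the Bayes rule.

### 3.2. Worst-Case Noise and the MCD Estimator

From now on $C\ge3$, the true class $y$ is uniform on $[C]$, and $P(\tilde y=c\mid y=j)=T_{jc}$. We say that $T$ has *noise rate at most $\delta$* if $T_{jj}\ge1-\delta$ for all $j$. We consider two models of clustered features, both motivated by neural collapse (Papyan, Han and Donoho, 2020).

- **(A2)** *Collapsed features.* $f=\mu_y$, where $\mu_1,\dots,\mu_C$ are affinely independent and otherwise arbitrary.
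- **(A3)** *Simplex features.* $f=\mu_y+\sigma\xi$ with $\sigma>0$. The $\mu_j$ form a regular simplex of edge length $\sqrt2$. The vector $\xi$ is independent of $(y,\tilde y)$, with mean zero and identity covariance.

Class $a$ is *lost* if $D_b(\mu_a)\le D_a(\mu_a)$ for some $b\ne a$. In all our lower bounds the inequality is strict. Under (A2), the fraction of lost classes is the test error, with ties counted as errors. Under (A3), it concerns the class centers. If $\xi$ is Gaussian, at least half of a strictly lost class is misclassified.

We analyze MCD under (A2). For each label $c$, it chooses weights

$$0\le w_{jc}\le T_{jc},\qquad \sum_jw_{jc}=h\sum_jT_{jc},$$

whose weighted covariance $S_c(w)$ has the least determinant. The determinant can vanish on collapsed features, so we regularize it, in the spirit of Boudt et al. (2020). An *MCD solution* is a limit point, as $\varepsilon\downarrow0$, of minimizers of $\det(S_c(w)+\varepsilon I)$.

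RoG is the generative classifier of the trimmed law $P(y=j,\tilde y=c)=w_{jc}/(hC)$. Its default subset size corresponds to $h=1/2$ in large samples, while $h=1$ gives the sample estimator.

Let $L(C,\delta)$ be the largest number of lost classes, over all $T$ of noise rate at most $\delta$ and all MCD solutions.

**Theorem 3.** *There are absolute constants $K,\delta_0>0$ with the following property. Assume either (A2) with $h\in[1/2,1]$, or (A3) with $h=1$ and any $\sigma$. Then, for $0<\delta\le\delta_0$,*

$$\Big\lfloor(1-K\delta)\,\frac{h\delta^3C}{2}\Big\rfloor\ \le\ L(C,\delta)\ \le\ (1+K\delta)\,\frac{h\delta^3C}{2}.\tag{2}$$

*In particular,*

$$\sup\{\delta:L(C,\delta)=0\}=\big(1+O(C^{-1/3})\big)\Big(\frac{2}{hC}\Big)^{1/3}.$$

*Moreover:*

1. *Under (A2), (2) also holds for the score $D_c-2\log\beta_c$, with $K\sqrt\delta$ in place of $K\delta$.*
2. *Suppose instead that (A1) holds, $y$ is a uniformly distributed function of $f$, and $\eta_y(f)\ge1-\delta$ almost surely. The noise may now depend on the input. Then the untrimmed classifier has test error at most $(1+K\delta)\delta^3/2$.*

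Discarding half of the data thus halves the worst-case error to leading order, and multiplies the tolerated noise rate by only $2^{1/3}$.

The proof explains the exponent. Without trimming, a class can be lost only if its label is about $2/\delta^2$ times as frequent as a true class. The total flipped mass is at most $\delta$, which pays for about $\delta^3C/2$ such labels.

For uniform noise, the network gives a guarantee beyond the breakdown point.

**Theorem 4.** *Assume (A2), $h\in[1/2,1]$ and $0<\delta<1$. Let every off-diagonal entry of $T$ equal $\rho=\delta/(C-1)$. If*

$$1-\delta-2\rho\ \ge\ \frac{(\delta-\rho)(h-\rho)}{\delta+h-2\rho},\tag{3}$$

*then no MCD solution loses a class.*

At $\delta=0.6$, condition (3) holds for $C=10$ with $h\le0.6$, and for $C=100$ with every $h$. For $h=1/2$, it holds for every $\delta<1/\sqrt2$ once $C$ is large. We do not claim that (3) is necessary.

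### 3.3. Correcting the Biases

The failures in Theorem 3 can be removed without knowing $T$. Set $\lambda=0$ under (A2), and $\lambda=C\sigma^2/(1+C\sigma^2)$ under (A3). Using the untrimmed moments, define

$$D_c^{\rm corr}(x)=D_c(x)+\frac{1-\lambda}{\beta_c}-\lambda D_c(Ef),\tag{4}$$

where the last term is omitted when $\lambda=0$.

**Theorem 5.** *Assume (A2) or (A3). If $T$ has noise rate $\delta<1/2$, then $a$ is the unique minimizer of $D_c^{\rm corr}(\mu_a)$ for every class $a$. No rule depending only on the law of $(f,\tilde y)$ has this guarantee at $\delta=1/2$.*

## 4. Examples

The following examples are exact calculations. They use $h=1$ and affinely independent feature values.

### 4.1. Flip Noise

Take four classes and flip each to one other label at rate 40%. If the flips form a cycle, the labels are equally frequent, and Theorem 2 shows that no class is lost.

Now use the flips $1\to2$, $2\to1$, $3\to1$ and $4\to1$. Then $\beta=(0.45,0.25,0.15,0.15)$, and the network is a star centered at label 1. At $x=\mu_1$, formula (1) gives the following values.

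| Competitor $b$ | $\kappa$ | $\eta(x)\cdot G$ | $D_b-D_1$ | $D_b^{\rm corr}-D_1^{\rm corr}$ |
|---|---|---|---|---|
| 2 | 0.12 | 0.4 | $-1/9$ | $5/3$ |
| 3 or 4 | 0.06 | 0 | $110/9$ | $50/3$ |

All of class 1 is assigned to label 2, and the correction restores it.

### 4.2. Noise Rates Near One Half

Just below rate $1/2$, all but two classes can be lost. Put $\ell=C-1$. Let classes $1,\dots,\ell$ flip cyclically at rate $\delta\in[1/4,1/2)$, and let class $C$ flip to label $i\le\ell$ with probability $(\ell-i)/(2\ell^2)$. Then $\beta_1>\dots>\beta_\ell$, and these values do not depend on $\delta$.

For the pair $(i,i+1)$ we have $\eta(\mu_i)\cdot G=\delta$ and $\kappa\ge\delta(1-\delta)/C$. Hence, for every $i\le C-2$,

$$D_i(\mu_i)-D_{i+1}(\mu_i)\longrightarrow \frac1{\beta_{i+1}}-\frac1{\beta_i}>0\qquad\text{as }\delta\uparrow\tfrac12 .$$

### 4.3. Unequal Label Frequencies

The usual log-prior cannot replace $1/\beta_c$ in Theorem 2. Take $k$ disjoint copies of the following problem. A point $x$ of mass $(1-\epsilon)/k$ has label $a$ with probability $1-\epsilon$, and label $b$ otherwise. A second point, of mass $\epsilon/k$, has label $a$.

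Since $m_b=x\ne m_a$, the difference $D_a(x)-D_b(x)$ is positive. By (1) it is proportional to $k$, while $\beta_a/\beta_b$ does not depend on $k$. For large $k$, LDA with the true priors therefore has error at least $(1-\epsilon)^2$, although $R^*\le\epsilon$.

## 5. Conclusion

A generative classifier with a tied covariance decides by voltages in its confusion network. This description gives its sharp approximation factor to the Bayes error, its worst-case loss under small label noise, and a correction with optimal tolerance. Our results do not model features that have memorized individual labels, and our MCD results require collapsed features. Extending the cubic law to MCD at a fixed positive within-class variance remains open.

# Supplementary Material

## A. Preliminaries

**Electrical networks.** We use standard facts from Doyle and Snell (1984). The voltage $G$ takes values in $[0,1]$, and we set it to zero on the other components. It satisfies

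$$(MG)_c=\beta_cG_c\quad(c\ne a,b),\qquad (MG)_a=\kappa,\qquad (MG)_b=\beta_b-\kappa.\tag{5}$$

In particular, $M_{ab}\le\kappa\le\beta_b$. Effective conductance cannot decrease when nodes are merged or conductances are raised. On a finite connected network, a function that is subharmonic outside a nonempty set attains its maximum on that set.

**Singular covariances.** If $x-m_c$ lies in the range of $\Sigma$, then $D_c(x)=(x-m_c)^\top\Sigma^+(x-m_c)$. Otherwise $D_c(x)=\infty$. In particular, $D_c(x)=0$ only at $x=m_c$.

**Least squares.** The normal equations state that $E[\phi(f)\eta_c(f)]=E[\phi(f)1\{\tilde y=c\}]$ for every affine $\phi$. Taking $\phi=\eta_{c'}$ gives

$$M_{cc'}=\beta_c\,\eta_{c'}(m_c).\tag{6}$$

## B. Proofs of Theorems 1 and 2

### B.1. Proof of Theorem 1

Write $\phi(x)=\eta(x)\cdot G=u^\top x+u_0$. By (5) and (6),

$$\beta_c\big(G_c-\phi(m_c)\big)=\kappa\big(1\{c=b\}-1\{c=a\}\big).$$

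The normal equations then give

$$\Sigma u=E\big[f\,(\phi(f)-\phi(m_{\tilde y}))\big]=E\big[f\,(G_{\tilde y}-\phi(m_{\tilde y}))\big]=\kappa(m_b-m_a).$$

So $m_b-m_a$ lies in the range of $\Sigma$. Since $x-m_a$ does too, so does $x-m_b$. Therefore

$$D_a(x)-D_b(x)=(m_b-m_a)^\top\Sigma^+(2x-m_a-m_b)=\frac{2\phi(x)-\phi(m_a)-\phi(m_b)}{\kappa}.\tag{7}$$

Substituting $\phi(m_a)=\kappa/\beta_a$ and $\phi(m_b)=1-\kappa/\beta_b$ proves (1). ∎

### B.2. Proof of Theorem 2

We first deal with disconnected networks.

**Lemma 1.** *Assume (A1), and let $x$ lie in the support of $f$. Then $\eta(x)$ is supported in one component $S$, and $D_c(x)<\infty$ exactly when $c\in S$.*

*Proof.* By continuity, $\eta(x)$ is a probability vector, and $\eta_c(x)\eta_{c'}(x)>0$ implies $M_{cc'}>0$. This gives the component $S$.

If $u\in\ker\Sigma$, then $E[\eta_c(f)(u^\top(f-m_c))^2]=0$. By continuity, $u^\top(x-m_c)=0$ whenever $\eta_c(x)>0$. So $D_c(x)$ is finite for such $c$, and by Theorem 1 for all $c\in S$.

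The affine function $\sum_{c\in S}\eta_c(f)$ equals $1\{\tilde y\in S\}$ almost surely, so its gradient lies in $\ker\Sigma$. It equals 1 at $x$, and 0 at $m_c$ for $c\notin S$. Hence $D_c(x)=\infty$ for $c\notin S$. ∎

**Proof of the bound.** By Lemma 1, only labels in $S$ compete, and the walk stays in $S$. By (1), the score of $a$ minus the score of $b$ is $(2\eta(x)\cdot G-1)/\kappa$. This proves item 1. Item 2 follows from $\eta(x)\cdot G\le1-\eta_a(x)$.

Where $\max_c\eta_c>1/2$, the conditional error equals $1-\max_c\eta_c$. Elsewhere it is at most $1\le2(1-\max_c\eta_c)$. Taking expectations gives the bound $2R^*$.

**Proof of sharpness.** Fix a small $\epsilon>0$ and a large $k$, and use the labels $0,1,\dots,k$. For each $i\in[k]$, create three points with the following unnormalized masses. All $3k$ points are chosen affinely independent.

- A point $x_i$ of mass $\epsilon$. Its posterior puts $1/2-5\epsilon$ on $i$ and spreads the rest evenly over $[k]\setminus\{i\}$.
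- A point of mass $2/k$, with posterior uniform on $\{0,i\}$.
- A point of mass $1-\epsilon-1/k$, with label $i$.

Every label has mass 1. The conductance between $0$ and $i$ is $1/(2k)$. By symmetry, the conductances between nonzero labels are equal, and each is at most $\epsilon/(k-1)$.

Take $a=0$ and any $b\in[k]$. The remaining labels share a voltage $v$. Harmonicity gives $v/(2k)\le\epsilon/(k-1)$, so $v\le4\epsilon$. For large $k$, it follows that

$$\eta(x_i)\cdot G\le\tfrac12-5\epsilon+4\epsilon<\tfrac12 .$$

Hence every $x_i$ is assigned to label 0, and the error has mass at least $k\epsilon$. The Bayes error has mass $k\epsilon(1/2+5\epsilon)+1$. Letting $k\to\infty$ and then $\epsilon\to0$ makes the ratio tend to 2. ∎

## C. Proof of Theorem 3

In this section, $\delta$ is below a small absolute constant and all implied constants are absolute.

### C.1. Reduction to the network

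Write $T_j$ for row $j$ of $T$, and take $\lambda$ as in Section 3.3. In both models,

$$\eta(\mu_j)=(1-\lambda)T_j+\lambda\beta,\qquad M=(1-\lambda)E[T_yT_y^\top]+\lambda\beta\beta^\top.\tag{8}$$

Under (A2) this is immediate for any law of $y$, so it also applies to trimmed laws.

Under (A3), center the means, so that $\mu_j\cdot\mu_k=1\{j=k\}-1/C$. On their span, $\operatorname{Cov}(f)$ is $(1/C+\sigma^2)$ times the identity. Hence

$$\eta_c(x)=\beta_c+(1-\lambda)\sum_kT_{kc}\,\mu_k\cdot x .$$

This gives the first formula in (8), and (6) gives the second.

For a pair $a,b$ in one component, put

$$g_j=T_j\cdot G,\qquad t_c=E[g_y\mid\tilde y=c],\qquad \bar g=Eg_y=\beta\cdot G.$$

Then (7) becomes

$$D_a(\mu_a)-D_b(\mu_a)=\frac{(1-\lambda)(2g_a-t_a-t_b)}{\kappa}.\tag{9}$$

Under (A3) the network is connected. Under (A2), Lemma 1 shows that a class can be lost only to a label in its own component. Since $g_a\le1-T_{aa}\le\delta$, losing $a$ to $b$ forces $t_a+t_b\le2\delta$.

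The upper bound rests on two lemmas, which are proved in Sections C.5 and C.6.

**Lemma 2.** *Let $\tau$ be a random probability vector whose mean $\beta$ has positive entries. Let $M=(1-\lambda)E\tau\tau^\top+\lambda\beta\beta^\top$ with $0\le\lambda<1$. For a pair $a,b$ in one component, put $g=\tau\cdot G$ and $t_c=E[\tau_cg]/\beta_c$. Suppose that $P(\tau_b\ge1-\delta)\ge\pi$. If $\lambda>0$, suppose also that $\tau=T_y$, with $y$ uniform and $T$ of noise rate at most $\delta$. Then*

$$t_a+t_b\le2\delta\quad\Longrightarrow\quad\beta_a\ge(2-O(\delta))\,\pi/\delta^2 .$$

Call a label *pure* if MCD keeps only its own class.

**Lemma 3.** *Under (A2), an MCD solution for label $c$ uses the fewest possible classes. Suppose the off-diagonal entries of column $c$ are at most $\rho$, where $2\rho\le T_{cc}$ and $\rho<h\sum_jT_{jc}$. Then either $c$ is pure or $w_{cc}>T_{cc}-\rho$.*

### C.2. Proof of the upper bound

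We claim that every lost class $a$ satisfies

$$\beta_a\ge\frac{2-O(\delta)}{hC\delta^2}.\tag{10}$$

For $h=1$, this is Lemma 2 with $\pi=1/C$.

For $h<1$, apply Lemma 3 with $\rho=\delta$. The trimmed law has the same label frequencies $\beta$. Let $T'$ be its transition matrix, and put $\delta'=\delta/(1-\delta)$. Each class has weight at most $\delta$ outside its own label, so:

- If $j$ is impure, then $w_{jj}>1-2\delta$. Hence $T'_{jj}\ge1-\delta'$, and class $j$ has trimmed probability at least $(1-2\delta)/(hC)$.
- If $j$ is pure, then $w_{jj}\ge h(1-\delta)$. Hence $T'_{jj}\ge1-O(\delta)$.

Suppose $a$ is lost to $b$. We have $m_b\ne\mu_a$ because $w_{bb}>0$. If $a$ were pure, we would get $D_a(\mu_a)=0<D_b(\mu_a)$. So $a$ is impure, and (9) gives $t_a+t_b\le2\delta'$.

If $b$ were pure, we would get $t_b=g_b\ge T'_{bb}>2\delta'$. So $b$ is impure too. Lemma 2, with $\lambda=0$, rate $\delta'$ and $\pi=(1-2\delta)/(hC)$, now gives (10).

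In the original law, label $a$ receives mislabelled mass at least $\beta_a-1/C$. By (10), this is at least $(2-O(\delta))/(hC\delta^2)$ for each lost class. The total mislabelled mass is at most $\delta$, which proves the upper bound in (2).

### C.3. Proof of the lower bound

**Without trimming.** Put $\theta=\delta/2$ and $n=\lceil2(1+3\delta)/\delta^3\rceil$. A *block* consists of $n+2$ classes:

- a class $a$, which flips to $b$ with probability $\delta$;
- a class $b$, which never flips;
- $n$ donors, each flipping to $a$ with probability $\delta(1-\theta)$ and to $b$ with probability $\delta\theta$.

Use $\lfloor C/(n+2)\rfloor$ disjoint blocks, and leave the remaining classes clean.

Fix a block and its pair $a,b$. Then $g_a=\delta$ and $g_b=1$. By symmetry, the donors share a value $g_j=v$, and their labels share a voltage $G_*$. A donor's label contains only its own class, so

$$v=\delta\theta+(1-\delta)G_*,\qquad G_*=(1-\lambda)v+\lambda\bar g.$$

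If $\lambda=0$, this gives $v=\theta$.

If $\lambda>0$, each label $c$ outside the block satisfies $G_c-\bar g=(1-\lambda)(t_c-\bar g)$, where $t_c$ is an average of outside voltages. Maximizing $|G_c-\bar g|$ shows that all outside voltages equal $\bar g$. Therefore

$$\bar g=\frac{\delta+1+nv}{n+2}\le v+\frac2n ,$$

and so $G_*\le v+2/n$. In both cases, $v\le\theta+2/(\delta n)$.

Since $C\beta_a\ge n\delta/2$ and $C\beta_b\ge n\delta^2/2$, we have

$$t_a\le v+\frac2n,\qquad t_b\le v+\frac{2(1+\delta^2)}{n\delta^2}.$$

Consequently

$$t_a+t_b\le\delta+\frac{2(1+2\delta+2\delta^2)}{n\delta^2}<2\delta.\tag{11}$$

By (9), class $a$ is strictly lost in every block.

**With trimming.** Let $h<1$. In the block above, the columns of labels $a$ and $b$ have sums

$$A=1-\delta+n\delta(1-\theta),\qquad B=1+\delta+n\delta\theta.$$

Add $r=\lceil(1-h)(n+3/\delta^2)/h\rceil$ further classes to the block. Each flips to $a$ with probability $(1-h)A/(hr)$, and to $b$ with probability $(1-h)B/(hr)$. These probabilities are strictly less than $\delta(1-\theta)$ and $\delta\theta$, respectively. So the noise rate is still at most $\delta$.

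In each of the two columns, the old nonzero entries are strictly larger than the new ones, and they carry exactly a fraction $h$ of the total. By the first statement of Lemma 3, MCD keeps exactly the old entries. All other labels are pure.

In the trimmed law, a donor still has $G_*=v$, and hence $v=\theta$. So (11) still holds. The block now has

$$n+r+2=(1+O(\delta))\frac{2}{h\delta^3}$$

classes, which proves the lower bound in (2). The formula for the tolerated rate follows because $L$ is integer-valued and nondecreasing in $\delta$.

### C.4. Proof of the two extensions

**The log-prior.** Let $\psi(s)=1/s+2\log s$. This function is decreasing on $(0,1/2]$, and every $\beta_c$ is at most $1/C+\delta\le1/2$. If $a$ is lost to $b$ under the new score, then (1) gives

$$\psi(\beta_b)-\psi(\beta_a)\ge(1-2g_a)/\kappa>0,$$

because $g_a=O(\delta)$ with or without trimming. Hence $\beta_b<\beta_a$. The prior thus favors $a$, so $a$ is also lost without it. The upper bound follows.

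For the lower bound, take $n=\lceil2(1+3\delta)(1+\sqrt\delta)/\delta^3\rceil$. Then (11) gives $2\delta-t_a-t_b\ge\delta^{3/2}/2$. If at least one block fits, then $C\ge n$, so $\kappa\le\beta_b=O(\delta^2)$. The margin in (9) is therefore at least a constant times $\delta^{-1/2}$. This exceeds $2\log(\beta_a/\beta_b)=O(\log(1/\delta))$.

**Input-dependent noise.** Apply Lemma 2 with $\tau=\eta(f)$, $\lambda=0$ and $\pi=1/C$. Suppose a support point $x$ with $\eta_a(x)\ge1-\delta$ has $D_b(x)\le D_a(x)$ for some $b\neq a$. Lemma 1 and (7) give $t_a+t_b\le2\delta$, so (10) holds with $h=1$. By the count in Section C.2, errors occur in at most $(1+O(\delta))\delta^3C/2$ classes. Each class has probability $1/C$. This completes the proof of Theorem 3, given the two lemmas. ∎

### C.5. Proof of Lemma 2

Put

$$p=\frac{\beta_b}{\beta_a+\beta_b},\qquad q=(1-p)t_a+pt_b,\qquad z=(1-p)\tau_b-p\tau_a.$$

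Then $Ez=0$ and $E[zg]=p\beta_a(t_b-t_a)$. It follows that

$$t_a+t_b=2q+(1-2p)\frac{E[zg]}{p\beta_a}.\tag{12}$$

**Step 1: $E[zg]\ge Ez^2$.** Let $U_c=G_c-p$ and $s=\sum_{c\ne a,b}\tau_cU_c$, so that $g-p=z+s$. For $c\ne a,b$, harmonicity reads

$$\beta_cU_c=(1-\lambda)E[\tau_c(z+s)]+\lambda\beta_cEs.$$

Multiplying by $U_c$ and summing gives

$$\sum_{c\ne a,b}\beta_cU_c^2=(1-\lambda)E[s(z+s)]+\lambda(Es)^2.$$

By Cauchy–Schwarz, $s^2\le\sum_{c\ne a,b}\tau_cU_c^2$. So the left side is at least $Es^2$, which is at least $(1-\lambda)Es^2+\lambda(Es)^2$. Hence $E[sz]\ge0$, and

$$E[zg]=Ez^2+E[sz]\ge Ez^2 .$$

**Step 2: $q\ge(1-O(\delta))p$.** Write $\bar g=Eg$. Adding the last two equations in (5) gives

$$p=(1-\lambda)q+\lambda\bar g.\tag{13}$$

This settles the case $\lambda=0$.

For $\lambda>0$, let $\gamma$ be the least voltage outside $\{a,b\}$, attained at a label $c$. Then $g\ge(1-\tau_a)\gamma$. Splitting according to whether $y=a$, we get

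$$E[\tau_c\tau_a]\le\delta\beta_c+\delta/C\le3\delta\beta_c,$$

because $\beta_c\ge(1-\delta)/C$. Thus $t_c\ge(1-3\delta)\gamma$. Since $\gamma=(1-\lambda)t_c+\lambda\bar g$, we obtain

$$\lambda\bar g\le(\lambda+3\delta)\gamma.\tag{14}$$

The same splitting gives

$$q=\frac{E[(\tau_a+\tau_b)g]}{\beta_a+\beta_b}\ge\Big(1-\delta-\frac1{C(\beta_a+\beta_b)}\Big)\gamma.$$

On the event $y=b$, we have $g\ge\tau_b\ge1-\delta$. So $2\delta\ge t_b\ge(1-\delta)^2/(C\beta_b)$, and hence $1/(C\beta_b)=O(\delta)$. Therefore $\gamma\le(1+O(\delta))q$. Combining this with (13) and (14) gives $p\le(1+O(\delta))q$.

**Step 3: conclusion.** We have $q\le t_a+t_b\le2\delta$, so $p=O(\delta)$ by Step 2. When $\tau_b\ge1-\delta$, we have $z\ge1-\delta-p$. Step 1 then gives $E[zg]\ge(1-O(\delta))\pi$. Substituting into (12) and using the AM–GM inequality,

$$2\delta\ \ge\ (1-O(\delta))\Big(2p+\frac{\pi}{p\beta_a}\Big)\ \ge\ (1-O(\delta))\,2\sqrt{2\pi/\beta_a}.$$

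Rearranging proves the lemma. ∎

### C.6. Proof of Lemma 3

By affine independence, weights supported on $k$ classes have a covariance of rank $k-1$. If $k_*$ is the least feasible support size, the minimum of $\det(S_c+\varepsilon I)$ is $O(\varepsilon^{d-k_*+1})$. Along any sequence of weights converging to a support of size $k$, the determinant is eventually at least a constant times $\varepsilon^{d-k+1}$. (These two constants may depend on the data.) Hence every MCD solution has $k=k_*$.

Suppose $c$ is impure. If $0<w_{cc}\le T_{cc}-\rho$, move the whole weight of another retained class to class $c$. If $w_{cc}=0$, then at least two other classes are retained, since the total weight exceeds $\rho$. Move the weights of two of them to class $c$, which is feasible because $2\rho\le T_{cc}$. Either move reduces the support, a contradiction. ∎

## D. Proof of Theorem 4

Since $C\ge3$, we have $\rho<\min(\delta,h)$, and so (3) implies $2\rho<1-\delta$. Thus Lemma 3 applies to every label, and $w_{cc}>0$ for all $c$. As in Section C.2, a class with a pure label is not lost.

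Let $a$ be impure, so that $w_{aa}>1-\delta-\rho$. The trimmed labels are equally frequent. By (1) and Lemma 1, it suffices to prove $g_a<1/2$ for every other label $b$ in the component of $a$.

Form the bipartite network that joins class $j$ to label $c$ with conductance $w_{jc}$. Let $F$ equal $g_j$ at class $j$ and $G_c$ at label $c$. This function is harmonic except at labels $a$ and $b$. At class $a$, harmonicity gives

$$w_{aa}\,g_a=\sum_{c\ne a}w_{ac}(G_c-g_a).\tag{15}$$

Delete the edge between class $a$ and label $a$, and consider the component of class $a$. Let $H$ be the voltage that is 0 at class $a$ and 1 at label $b$, and let $\kappa'$ be the corresponding effective conductance. If label $b$ is not in this component, set both to zero.

The function $F$ is subharmonic at label $a$, where it takes its minimum value 0. The maximum principle therefore gives $F-g_a\le(1-g_a)H$. With (15), this yields

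$$w_{aa}\,g_a\le(1-g_a)\,\kappa'.\tag{16}$$

Put $t=w_{ab}\le\rho$. The other remaining edges at class $a$ have total conductance at most $\delta-t$, and those at label $b$ have total conductance $h-t$. Merging all other nodes gives

$$\kappa'\le t+\frac{(\delta-t)(h-t)}{\delta+h-2t}.$$

The right side is nondecreasing in $t$, since its derivative is

$$1-\frac{(\delta-t)^2+(h-t)^2}{(\delta+h-2t)^2}\ge0 .$$

Evaluating it at $t=\rho$ and using (3), we get $\kappa'\le1-\delta-\rho<w_{aa}$. Now (16) gives $g_a<1/2$. ∎

## E. Proof of Theorem 5

Under (A2), labels outside the component of $a$ have infinite distance, by Lemma 1. Under (A3), the network is connected. So let $b\neq a$ lie in the component of $a$.

Apply (1) at $\mu_a$ and, if $\lambda>0$, also at $Ef$. Using (8) and $\eta(Ef)=\beta$, we obtain

$$D_a^{\rm corr}(\mu_a)-D_b^{\rm corr}(\mu_a)=\frac{2\big((1-\lambda)g_a+\lambda\bar g\big)-1-\lambda(2\bar g-1)}{\kappa}=\frac{(1-\lambda)(2g_a-1)}{\kappa}.$$

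This is negative because $g_a\le\delta<1/2$.

At $\delta=1/2$, let classes 1 and 2 both receive a uniform label from $\{1,2\}$. Exchanging $\mu_1$ and $\mu_2$ leaves the law of $(f,\tilde y)$ unchanged but exchanges the correct answers. No rule can be correct in both cases. ∎
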